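# A Sharp Threshold for Estimating Nested Markov Models under Weak Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse log-linear nested Markov models were proposed for problems in which samples are scarce and hidden confounding is weak. We ask when their parameters, and hence the identified causal effects, can be estimated in this setting. Consider $n$ binary variables on a graph of bounded degree. Let $\rho$ bound the $L_1$-norm of the coefficients with which each variable responds to its observed parents. We show that the worst-case sample size changes from polynomial to exponential exactly at $\rho=1$. If $\rho<1$ and confounding is below a constant independent of $n$, then all nested log-linear parameters and all identified interventional distributions can be estimated from polynomially many samples, each in polynomial time, however large the districts are. If $\rho>1$, then at *every* positive confounding strength an identified effect of one variable on another can require $e^{\Theta(n)}$ samples to estimate to a fixed accuracy. The same is true of deciding whether a single edge is present. The lower bound holds under uniform positivity, in sparse models.

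## 1 Introduction

The theory of causal identification says which interventional distributions of a hidden variable DAG are functions of the observed distribution [13, 14]. It does not say how much data is needed to evaluate these functions. Every identified distribution is assembled from the kernels of the nested Markov model [10], so the question is how well those kernels can be estimated.

Shpitser, Evans, Richardson and Robins [12] parameterized the kernels by log-linear interactions. They found in simulations that high order interactions can often be dropped, and they recommended the resulting sparse models for small samples with weak confounding. This presumes that the retained parameters are easy to estimate. However, even a first order parameter may belong to a kernel that is reached only after many fixing operations.

In this paper we settle the question in terms of a single constant. Code the variables as $\pm1$, and write the mean of each variable as a polynomial in its observed parents plus a hidden contribution of size at most $\varepsilon$. Let $\rho$ bound the sum of the absolute coefficients of each polynomial. On graphs of bounded degree we prove the following.

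* For $\rho<1$ and small constant $\varepsilon$, about $(n/\delta)^2$ samples determine all the nested log-linear parameters to within $\delta$ (Theorem 9). This covers additive mechanisms of any strength compatible with uniform positivity.
* For $\rho>1$ and any $\varepsilon>0$, there are two sparse models whose observed distributions are $e^{-cn}$ apart, but in which an identified effect differs by an amount independent of $n$ (Theorem 10).
* For any $\rho$, an accuracy better than every fixed power of $\varepsilon$ is attainable from $O(\log n)$ samples (Theorem 11). So the obstruction above the threshold cannot be seen at any finite order in the confounding strength.

## 2 Limitations of Existing Guarantees

Consider the graph $1\to2\to3\to4$ with $2\leftrightarrow4$. The effect of $X_3$ on $X_4$ is
$$q_4(x_4\mid x_3)=\sum_{x_2}p(x_4\mid x_1,x_2,x_3)\,p(x_2\mid x_1).$$
We obtain it by extracting the factor of the district $\{2,4\}$ and summing out a variable. Under positivity this magnifies errors by at most a constant factor. In a large graph the two operations may alternate a number of times proportional to $n$, and the constants may multiply.

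Schulman and Srivastava [11] showed that identification can have condition number $\exp(n^{0.49})$; further bounds appear in [8]. These results concern adversarial perturbations of the observed probabilities. Acharya et al. [1] pointed out that such instability does not rule out efficient estimation from samples, particularly under a balancedness (positivity) condition, and asked whether an efficient algorithm exists. The algorithms of [2, 3] give a positive answer when districts and treatment sets have bounded size. Recent efficiency theory for nested models [16, 17] concerns a fixed graph.

Bounded districts exclude the graphs for which sparsity matters most, such as the interleaved bidirected chains of [12, Section 7]. Our upper bound restricts neither districts nor treatment sets. Our lower bound compares two uniformly positive hidden variable models on the same graph, so it applies to every estimator.

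## 3 Graphs, Kernels, and Weak Confounding

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ vertices. Its *degree* is the largest number of edges, of either kind, at a vertex. 'Connected' and 'distance' always refer to bidirected edges. The *districts* of $S\subseteq V$ are its maximal connected subsets. We fix a topological order, and write $S_{\le v}$ and $S_{<v}$ for initial segments of $S$.

A connected set is *intrinsic* if it can be obtained from $V$ by repeatedly discarding a district, or deleting a vertex that is childless in the current set. This is equivalent to the definition by fixing [6, 10].

All observed variables take values in $\{-1,1\}$. Put $\chi_A(x)=\prod_{v\in A}x_v$, and for $F=\sum_Ac_A\chi_A$ put $\|F\|=\sum_A|c_A|$. Then $\sup|F|\le\|F\|$ and $\|FG\|\le\|F\|\|G\|$.

**Definition 1** *A* model *on $\mathcal G$ consists of independent hidden variables with arbitrary state spaces, and a* mechanism *$h_v$ for each $v$. The mechanism is the mean of $X_v$ given its observed and hidden parents. Two vertices may share a hidden parent only if they are spouses. For $S\subseteq V$ let*
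$$q_S(x)=\mathbb E\prod_{v\in S}\frac{1+x_vh_v}{2},\tag{1}$$
*where the expectation is over the hidden variables.*

Thus $q_S$ is the law of $X_S$ when all other variables are set by intervention, and $p=q_V$ is the observed law. By (1), $q_S$ factorizes over the districts of $S$. If $v$ is childless in $S$, then summing $q_S$ over $x_v$ gives $q_{S\setminus v}$.

For intrinsic $S$, the kernel $q_S$ is the one computed from $p$ by fixing [10]. The nested log-linear parameter $\lambda_A^{S\cup\mathrm{pa}(S)}$ of [12] is the coefficient of $\chi_A$ in $\log q_S$.

We also use the identification theorem [13, 14] in the form given in [10]. Let $Y^*$ be the set of ancestors of $Y$ in $\mathcal G_{V\setminus A}$. Then $p(x_Y\mid\mathrm{do}(x_A))$ is identified if and only if every district $D$ of $Y^*$ is intrinsic, in which case
$$p(x_Y\mid \mathrm{do}(x_A))=\sum_{x_{Y^*\setminus Y}}\prod_Dq_D.\tag{2}$$

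**Definition 2** *An* $(\alpha,\rho,\varepsilon)$-model *is a model in which $h_v=g_v+f_v$ for every $v$, where $g_v$ depends only on $x_{\mathrm{pa}(v)}$ and*
$$|g_v|\le1-\alpha,\qquad\|g_v\|\le\rho,\qquad|f_v|\le\varepsilon .$$

We always take $\varepsilon\le\alpha/2$, so each factor in (1) is at least $\alpha/4$. If $\rho<1$ we may take $\alpha=1-\rho$. If $g_v$ is additive, then $\|g_v\|=\sup|g_v|$, and positivity alone gives $\rho<1$.

## 4 An Estimator Based on Sparse Polynomials

In this section $\mathcal G$ has degree at most $\Delta$. If $v$ is childless in $S$, define $\mu_{v|S}$, which does not involve $x_v$, by
$$q_S=q_{S\setminus v}\,(1+x_v\mu_{v|S})/2 .$$
Then for every $S$,
$$q_S=\prod_{v\in S}(1+x_v\mu_{v|S_{\le v}})/2.\tag{3}$$
We estimate the conditional means in (3) for $S=V$, and then update them as $S$ shrinks.

Fix an integer $k\ge1$. Let $\mathcal A_v$ consist of all subsets of the sets $C\cup\mathrm{pa}(C)$, where $C$ is connected, $v\in C$ and $|C|\le k$. Let $\Pi_v$ be the map that removes from a polynomial all monomials $\chi_A$ with $A\notin\mathcal A_v$. It does not increase the norm. At most $(e\Delta)^i$ connected sets of size $i$ contain a given vertex, so $|\mathcal A_v|$ is at most exponential in $k$.

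### 4.1 Consequences of Weak Confounding

We need the Kotecký–Preiss theorem [9], in the form of [7, Theorem 5.4]. Call two nonempty connected sets *incompatible* if their union is connected. Let $Z=\sum\prod_Cw_C$, the sum being over families of pairwise compatible sets. Suppose that numbers $t_C\ge0$ satisfy
$$\sum_{C'\text{ incompatible with }C}t_{C'}e^{|C'|}\le|C|\quad\text{for all }C.$$
Then the Taylor series of $\log Z$ converges absolutely for $|w_C|\le t_C$. The sets occurring in any one of its monomials have connected union. The monomials containing $w_C$, evaluated at $t$, have absolute sum at most $t_Ce^{|C|}$.

**Lemma 3** *There are $c_0,L>0$, depending only on $\alpha$ and $\Delta$, with the following property. Let $0<\omega\le\alpha/2$ and $R\ge2$. For every $(\alpha,\rho,\varepsilon)$-model with $\varepsilon\le c_0\omega/R$ there are symmetric numbers $\omega_{uv}\ge0$ satisfying*
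$$\sum_v\omega_{uv}\le\omega,\qquad\sum_{v:\,\mathrm{dist}(u,v)\ge j}\omega_{uv}\le(2/R)^j,$$
*such that the following hold for every $\mu=\mu_{v|S}$.*

1. *$\|\mu-g_v\|\le\omega$ and $\|\mu\|\le L$.*
2. *If $u\neq v$ is also childless in $S$, and $\mu=a+x_ub$ with $a,b$ free of $x_u$, then $\|b\|\le\omega_{uv}$.*
3. *Both $\mu$ and $(1+x_v\mu)^{-1}$ are within $\tau=LR^{-k}$ in norm of their images under $\Pi_v$.*

*Moreover, changing one coordinate of $x$ changes $p(x)$ by a factor of at most $L$.*

*Proof:* The function $1+x_vg_v$ and its reciprocal have norm at most $L_0=2^{\Delta+2}/\alpha$. Hence $\zeta_v=x_vf_v/(1+x_vg_v)$ has norm at most $\varepsilon_1=2^\Delta L_0\varepsilon$. By (1),
$$q_S=\prod_{v\in S}\frac{1+x_vg_v}2\cdot\mathbb E\prod_{v\in S}(1+\zeta_v).$$
The expectation equals $Z$, with $w_C=\mathbb E\prod_{v\in C}\zeta_v$ for $C\subseteq S$ and $w_C=0$ otherwise. We have $\|w_C\|\le\varepsilon_1^{|C|}$.

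Take $t_C=(R\varepsilon_1)^{|C|}$. For small $c_0$ we have $\sum_{C\ni v}t_Ce^{|C|}\le\omega/(3L_0)\le1/(\Delta+1)$, so the theorem applies. Group the monomials of $\log Z$ by the union of their sets. This gives functions $\Psi_C$ of $x_{C\cup\mathrm{pa}(C)}$, indexed by connected sets and not depending on $S$, with
$$\log q_S=\sum_{v\in S}\log\frac{1+x_vg_v}2+\sum_{C\subseteq S}\Psi_C,\qquad\sum_{C\ni v}R^{|C|}\|\Psi_C\|\le\frac{\omega}{3L_0}.$$
The last assertion of the lemma follows, since $x_v$ appears only in terms involving $v$ or a child of $v$. We also get
$$1+x_v\mu_{v|S}=(1+x_vg_v)\exp\Big(\sum_{v\in C\subseteq S}\Psi_C\Big),\tag{4}$$
which gives part 1.

If $u$ is childless in $S$, then $x_u$ enters (4) only through sets $C$ containing $u$. So part 2 holds with $\omega_{uv}=3L_0\sum_{C\ni u,v}\|\Psi_C\|$. The bounds on the sums of these numbers follow from $|C|\le R^{|C|}(2/R)^{|C|}$.

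For part 3, expand the exponential in (4), or in its reciprocal. A product $\Psi_{C_1}\cdots\Psi_{C_i}$ with $\sum_l|C_l|\le k$ is fixed by $\Pi_v$, even after multiplication by a function of $x_v$ and $x_{\mathrm{pa}(v)}$. The remaining terms of the exponential have total norm at most $eR^{-k}$. □

For the rest of the section we assume the hypotheses of Lemma 3, and take $L\ge1$.

### 4.2 Initial Estimates

**Lemma 4** *There is $K=K(\alpha,\Delta)\ge2$ such that $|\mathcal A_v|\le K^k$ and the following holds for $\eta,\beta\in(0,1/2)$. From $O(\eta^{-2}\log(nK^k/\beta))$ samples, linear programming gives polynomials $\hat\mu_v=\Pi_v\hat\mu_v$ such that, with probability at least $1-\beta$,*
$$\|\hat\mu_v-\mu_{v|V_{\le v}}\|\le K^k(\tau+\eta)\quad\text{for all }v.$$

*Proof:* Write $\mu=\mu_{v|V_{\le v}}$, which is the mean of $X_v$ given its predecessors. Let $\mathcal A$ consist of the members of $\mathcal A_v$ contained in $V_{<v}$. By Hoeffding's inequality we may assume, for all $v$, that the empirical means of $x_v\chi_A$ and $\chi_A\chi_B$ are correct to within $\eta$ for all $A,B\in\mathcal A$.

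Choose $\hat\mu_v$ in the span of $\{\chi_A:A\in\mathcal A\}$, of norm at most $L$, so that each $(x_v-\hat\mu_v)\chi_A$ with $A\in\mathcal A$ has empirical mean at most $\tau+2L\eta$ in absolute value. By Lemma 3, $\Pi_v\mu$ is feasible. The difference $F=\hat\mu_v-\Pi_v\mu$ satisfies $|\mathbb E_pF\chi_A|\le2\tau+4L\eta$ for $A\in\mathcal A$. Therefore
$$\mathbb E_pF^2\le(2\tau+4L\eta)\|F\|.\tag{5}$$

For any $x$ and $x^*$, Möbius inversion gives
$$F(x^*)=\sum_{A\subseteq V}\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(x^*_B,x_{V\setminus B}).$$
The inner sum vanishes unless $A\in\mathcal A$, because $\mathcal A$ is closed under taking subsets. The last assertion of Lemma 3 gives $\mathbb E_p|F(x^*_B,X_{V\setminus B})|\le(1+L)^{|B|}\mathbb E_p|F|$. Averaging over $x$, we obtain
$$\|F\|\le|\mathcal A|\sup|F|\le|\mathcal A|^2(2+L)^{(\Delta+1)k}\,\mathbb E_p|F|.$$
Square this and apply (5). Since $\|\mu-\Pi_v\mu\|\le\tau$, the lemma follows. □

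### 4.3 Updating the Estimates

Fix a sequence of operations leading from $V$ to an intrinsic set. For the current set $S$ write $\mu_v=\mu_{v|S_{\le v}}$. By (4), discarding a district leaves the surviving $\mu_v$ unchanged.

To delete a childless vertex $u$, set $\nu=\mu_u$ and visit the later vertices $w\in S$ in order. At $w$, write $\mu_w=a+x_ub$ with $a,b$ free of $x_u$, and assign in turn
$$\mu_w\leftarrow a+b\nu,\qquad\nu\leftarrow\nu+x_wb\,(1-\nu^2)(1+x_w\mu_w)^{-1}.\tag{6}$$
The first assignment averages over $x_u$ and the second is Bayes' rule. Both are read off from the product $(1+x_u\nu)(1+x_wa+x_wx_ub)$. Thus $\nu=\mu_{u|S_{<w}}$ on arrival at $w$, and at the end we hold the conditional means for $S\setminus u$.

The estimator runs (6) on the estimates, applying $\Pi_w$ after the first assignment and $\Pi_u$ after the second. It replaces the reciprocal by the result of $\lceil\log\tau/\log r\rceil$ iterations of $\hat y\leftarrow1-\Pi_w(x_w\hat\mu_w\hat y)$, starting from $\hat y=1$, where $r=1-\alpha/4$.

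The next lemma is in the spirit of Dobrushin's comparison argument [5]. Deleting $u$ passes on error from $w$ mainly through the part of that error which involves $x_u$. When $\rho<1$, the deletion also removes a fixed fraction of this part.

**Lemma 5** *Let $\rho<1$ and $\alpha=1-\rho$, and put $\mathcal E=n^2\tau+\sum_v\|\hat\mu_v-\mu_{v|V_{\le v}}\|$. If $\omega$ and $\mathcal E$ are below a constant depending only on $\rho$, then the final estimates satisfy $\sum_{v\in S}\|\hat\mu_v-\mu_v\|\le2\mathcal E$.*

*Proof:* Constants in this proof depend only on $\rho$. All the true $\mu_w$ and $\nu$ have norm at most $1-\alpha/2$. Assume for now that their estimates have norm at most $r$ whenever they are used.

Write $e_w=\|\hat\mu_w-\mu_w\|$ and $\phi=\|\hat\nu-\nu\|$. Let $d_{uw}=\|\hat b-b\|$ when $w$ is visited during the deletion of $u$, and let $d_{uw}=0$ if there is no such visit.

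The true reciprocal $y$ satisfies $y=1-x_w\mu_wy$. Both $y$ and all iterates $\hat y$ have norm at most $1/(1-r)$. An iteration turns an error $\|\hat y-y\|$ into at most $r\|\hat y-y\|+e_w\|y\|+\tau$, so the final error in $y$ is $O(e_w+\tau)$.

Before the assignments, $e_w=\|\hat a-a\|+d_{uw}$. Parts 2 and 3 of Lemma 3 therefore give
$$e_w^{\rm new}\le e_w-(1-r)d_{uw}+\omega_{uw}\phi+\tau,\tag{7}$$
$$\phi^{\rm new}\le\phi+C_1\big(d_{uw}+\omega_{uw}(\phi+e_w^{\rm new})+\tau\big).\tag{8}$$

Let $\phi_u$ be the largest value of $\phi$ during the deletion of $u$, or $0$ if $u$ is not deleted. Let $e_w^0$ be the initial error, and put
$$\bar e_w=e_w^0+\sum_u\omega_{uw}\phi_u+n\tau .$$
Summing (7) shows that $e_w\le\bar e_w$ at all times, and that $(1-r)\sum_ud_{uw}\le\bar e_w$. Since $\phi$ starts at $e_u$, iterating (8) gives
$$\phi_u\le e^{C_1\omega}\Big(\bar e_u+C_1\sum_w(d_{uw}+\omega_{uw}\bar e_w+\tau)\Big).$$
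Summing over $u$, we get $\sum_u\phi_u\le C_2\sum_w\bar e_w$ for some $C_2\ge1$. Hence
$$\sum_w\bar e_w\le\mathcal E+\omega C_2\sum_w\bar e_w ,$$
and $\sum_w\bar e_w\le2\mathcal E$ if $\omega\le1/(2C_2)$.

This argument applies to every initial segment of the computation, and bounds the error of the last quantity computed by $2C_2\mathcal E$. If $2C_2\mathcal E\le\alpha/4$, the assumption on the norms follows by induction. □

## 5 Models in Which Fixing Amplifies Errors

Now fix $\rho>1$, put $\alpha=\min\{(\rho-1)/3,1/5\}$, and let $0<\varepsilon\le\alpha/2$. The function
$$g(x_1,x_2,x_3)=\tfrac{1+\alpha}{3}(x_1+x_2+x_3)-2\alpha\,x_1x_2x_3$$
has $|g|\le1-\alpha$ and $\|g\|=1+3\alpha\le\rho$. Its linear coefficients sum to more than one, as for the noisy majority gates of von Neumann [15].

We build a sequence of levels. To each level we add a small term that the graph does not allow on its own. Identification converts such a term into a larger term of the same form at the next level down. Two adjacent levels can therefore carry terms that cancel, and we show that such a pair is generated by a hidden variable model. The lower bound will come from pairing the levels in two different ways.

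In this section the name of a vertex also denotes its value.

### 5.1 The Base Model

Put $\theta=\varepsilon^2/4$. Choose $\ell$ with $(1+\alpha)^\ell\theta>24$, and let $J=2\cdot3^\ell$. Let $T\ge3$ be odd.

There is a root $z=z_{-1}$ with mean $1/2$, and there are levels $t=0,\dots,T$. Put $J_t=1$ for $t\le1$ and $J_t=J$ otherwise. Level $t$ contains the following vertices, where $1\le j\le J_t$ and the $\sigma_j$ are independent hidden uniform signs belonging to that level.

* *Sources* $u_j$, with mean $\varepsilon\sigma_j/2$.
* *Masks* $m_j$, which are fair coins, if $t\ge1$.
* *Readouts* $w_j$, with mean $m_j(b+\varepsilon\sigma_j/2)$. Here $b=1/2$ for $t\ge1$. The readout of level 1 is called $a$. The readout of level 0 is called $y$; for it we take $b=0$ and use $a$ in place of a mask.
* A *circuit*, if $t\ge2$. This is a complete ternary tree of height $\ell$, directed towards its top vertex $o$. Leaf $i$ has mean $(u_{2i}-u_{2i-1})/4$, and the other vertices have mechanism $g$. For $t\le1$ put $o=u_1$.
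* An *output* $z_t$, with mean $z_{t-1}o/2$.
* *Relays*, which are fair coins, specified in Section 5.2.

Let $F_t(u)$ be half the mean of $o$ given the sources, extended multilinearly to real arguments. Note that $F_t(0)=0$ and $|F_t|\le1/2$ on the cube.

Put $\xi_j=m_jw_j$, so that $\xi_1=ay$ at level 0. Given its mask, the pair $(u_j,w_j)$ has law $(1+b\xi_j+\theta u_j\xi_j)/4$. So the mean of $u_j$ given $\xi_j$ is $\psi_j=\theta\xi_j/(1+b\xi_j)$. Define
$$\pi_t=\prod_j\frac{1+b\xi_j}2,\qquad\Gamma_t=F_t(\psi_1,\dots,\psi_{J_t}).$$
Each $\psi_j$ has mean zero under $\pi_t$, so $\pi_t\Gamma_t$ sums to zero over the readouts.

For small real $s$, let $Q_t^s$ be the kernel for level $t$ obtained from the base model by replacing the law of the sources and readouts with
$$\prod_j\frac{1+b\xi_j+\theta u_j\xi_j}{4}+s\,z_{t-1}2^{-J_t}\pi_t\Gamma_t.\tag{9}$$
From now on we suppress the factors $1/2$ belonging to masks and relays. Let $\mathsf U_t$ consist of the sources, circuit and output of level $t$. Since $F_t(0)=0$,
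$$\sum_{\mathsf U_t}Q_t^s=\pi_t(1+sz_{t-1}\Gamma_t),\qquad\sum_{\mathsf U_t}z_tQ_t^s=\pi_tz_{t-1}\Gamma_t.\tag{10}$$

For $t\ge2$, call the odd-numbered readouts *type A*. All other readouts, including $a$ and $y$, are *type B*. For $t\ge1$ put $\Gamma^{(j)}=F_t(\psi_1,\dots,\psi_j,0,\dots,0)$ and
$$p_j=\frac{1+b\xi_j}2\cdot\frac{1+sz_{t-1}\Gamma^{(j)}}{1+sz_{t-1}\Gamma^{(j-1)}}.$$
Each $p_j$ sums to one over $w_j$, and $\prod_jp_j=\pi_t(1+sz_{t-1}\Gamma_t)$. Let $P_A$ and $P_B$ be the products of the $p_j$ over the two types. Write
$$P_B=\bar P\,(1+z_{t-1}G),$$
where $\bar P$ is the average of $P_B$ over $z_{t-1}=\pm1$. Both $\bar P$ and $G$ depend only on $s$ and $\xi$. Let $\Phi_t(s)$ be the average of $G$ over *uniform* $\xi$.

**Lemma 6** *The function $\Phi_t$ is analytic near $0$, and $\Phi_t(0)=0$. Also $\Phi_1'(0)=-\theta/3$. For $t\ge2$, $\Phi_t$ does not depend on $t$ and*
$$\Phi_t'(0)=-(1+\alpha)^\ell\theta/12<-2.$$

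*Proof:* The function $G$ is rational in $s$, and
$$G=s\sum_{j\text{ of type B}}(\Gamma^{(j)}-\Gamma^{(j-1)})+O(s^2).$$
Under uniform $\xi$ the $\psi_j$ are independent with mean $-2\theta/3$. So the average of $\Gamma^{(j)}$ is the value of $F_t$ when its first $j$ arguments equal $-2\theta/3$ and the others vanish. For $t=1$ this is $-\theta/3$.

Let $t\ge2$. For $j=2i$ all leaves have mean zero, and the value is $0$. For $j=2i-1$, leaf $i$ has mean $\theta/6$ and the others have mean zero, so the value is $((1+\alpha)/3)^\ell\theta/12$. Now sum over the $3^\ell$ leaves. □

The gain comes from keeping alternate increments of a bounded martingale. That such a transform need not be bounded is classical [4]. The two interleaved types of readout follow the two chains of [12, Fig. 5].

### 5.2 The Graph

We partition each level into *chains*. One is $\mathsf U_t$, ordered topologically with the sources first. Another, $\mathsf M_t$, consists of the masks. For $t\ge2$, $\mathsf A_t$ consists of $J$ relays followed by the type A readouts. For $t\ge1$, $\mathsf B_t$ consists of $J$ relays followed by the type B readouts. Finally $\mathsf B_0=\{y\}$, and $\mathsf A_0,\mathsf A_1,\mathsf M_0$ are empty. The relays keep the degree bounded.

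Order the vertices as follows. First come $z,\mathsf U_0,\dots,\mathsf U_T,\mathsf M_1,\dots,\mathsf M_T$, and the relays of level $T$. Then come the readouts, from level $T$ down to level 0, and by increasing index within a level. For $1\le t<T$, the $j$th relays of $\mathsf A_t$ and $\mathsf B_t$ are inserted directly after the readout $w_j$ of level $t+1$.

The graph $\mathcal G_T$ has these edges.

1. The edges used by the base model, including $u_j\leftrightarrow w_j$, and also $z\to y$.
2. Both $v\to v'$ and $v\leftrightarrow v'$, for consecutive vertices $v,v'$ of a chain.
3. For each level $t\ge2$, the edges $z_{t-1}\to w_1$, $m_{j-1}\to w_j$ and $w_{j-1}\to w_j$, and edges from $w_j$ to the $j$th relays of level $t-1$.
4. For each $t<T$, edges determined by the list
$$\mathsf U_{t+1},\ \mathsf A_{t+1},\ \mathsf U_t,\ \mathsf B_{t+1},\ \mathsf M_{t+1},\ \mathsf A_t,\ \mathsf B_t,\ \mathsf M_t.\tag{11}$$
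The first vertex of each of $\mathsf U_{t+1}$, $\mathsf U_t$ and $\mathsf M_{t+1}$ is a child of $z_{t-1}$. It is also a spouse of the first vertex of every nonempty chain to its right in (11).

All directed edges respect the order. The degree is at most 16, the largest count being at the first vertex of $\mathsf U_t$.

The set $\{y\}$ is intrinsic. To see this, remove $\mathsf U_T$ and $\mathsf A_T$. Then, for $t=T-1,\dots,0$, remove $\mathsf U_t,\mathsf B_{t+1},\mathsf M_{t+1},\mathsf A_t$ in that order. When its turn comes, a $\mathsf U$ or $\mathsf M$ chain has no children outside itself, so it can be deleted from its end. When its turn comes, an $\mathsf A$ or $\mathsf B$ chain has no spouses outside itself, so it is a district. We are left with the districts $\{z\}$ and $\{y\}$.

### 5.3 Hidden Variable Models for Two Levels

The next lemma is a form of the parity constructions of [13] and [6]; compare [6, Lemma 3.7].

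**Lemma 7** *Let $C$ be connected, and let $A\subseteq C\cup\mathrm{pa}(C)$ contain every vertex that is childless in $C$. Given a model and a real number $\kappa$, we can change the mechanisms of $C$ by at most $|\kappa|^{1/|C|}$ so that $q_S$ increases by*
$$\kappa\,2^{-|C|}\chi_A\,q_{S\setminus C}$$
*when $C\subseteq S$, and is otherwise unchanged. This is a model provided the new mechanisms lie in $[-1,1]$.*

*Proof:* Every element of the symmetric difference $A\triangle C$ has a child in $C$. Hence $\chi_A=\prod_{v\in C}x_v\chi_{B_v}$ for some sets $B_v\subseteq\mathrm{pa}(v)$.

Put a new independent uniform sign $\sigma_e$ on each edge $e$ of a bidirected spanning tree of $C$. Add $\kappa_v\chi_{B_v}\prod_{e\ni v}\sigma_e$ to $h_v$, where $\prod_v\kappa_v=\kappa$ and $|\kappa_v|=|\kappa|^{1/|C|}$. On expanding (1), a product of the new terms has mean zero unless each tree edge has both or neither of its endpoints present. Only the empty product and the product over all of $C$ survive. □

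For $t<T$, let $\mathcal H_t$ be the subgraph induced on $z_{t-1}$ and the levels $t$ and $t+1$. We regard $z_{t-1}$ as fixed, and omit the edge $z\to y$ when $t=0$.

**Lemma 8** *There is $s_*>0$, not depending on $t$ or $T$, with the following property. If $|s|\le s_*$ and $s'=-\Phi_{t+1}(s)$, then $Q^s_{t+1}Q_t^{s'}$ is the kernel of a model on $\mathcal H_t$. Its mechanisms are within $\varepsilon/2$ of the base mechanisms. Its hidden variables are boundedly many signs, each with two children.*

*Proof:* Let $S_1=\mathsf A_t\cup\mathsf B_t\cup\mathsf M_t$. Obtain $S_2,\dots,S_6$ by adding $\mathsf M_{t+1},\mathsf B_{t+1},\mathsf U_t,\mathsf A_{t+1},\mathsf U_{t+1}$ in turn. Take $P_A,P_B,\bar P,G$ at level $t+1$, and define target kernels on these sets:
$$\begin{aligned}
\tilde q_6&=Q_{t+1}^sQ_t^{s'},&\tilde q_5&=P_A\,\tilde q_4,\\
\tilde q_4&=\bar P\,(1+z_tG)\,Q_t^{s'},&\tilde q_3&=\bar P\,\tilde q_2,\\
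\tilde q_2&=\pi_t\big(1+(s'+G)z_{t-1}\Gamma_t\big),\qquad&\tilde q_1&=\pi_t .
\end{aligned}$$
By (10), summing $\tilde q_6$ over $\mathsf U_{t+1}$ gives $\tilde q_5$, and summing $\tilde q_4$ over $\mathsf U_t$ gives $\tilde q_3$. Averaging over the masks of level $t+1$ makes its vector $\xi$ uniform, whatever the readouts are. Since $s'+\Phi_{t+1}(s)=0$, summing $\tilde q_2$ over $\mathsf M_{t+1}$ gives $\tilde q_1$.

As $s\to0$, each target tends to the corresponding base kernel. The base model already has $q_{S_1}=\tilde q_1$. We match the remaining targets one vertex at a time, using Lemma 7. At each step every set $C$ that we use contains the new vertex. So the changes made in one step add up, and the kernels already matched are unaffected.

*Adding $\mathsf B_{t+1}$ or $\mathsf A_{t+1}$.* The new chain is a district of the enlarged set. It therefore suffices to give it the kernel $\bar P$ or $P_A$ respectively.

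Let $P$ be an initial segment of the chain, ending at $c$, and suppose that the margin on $P\setminus c$ is matched. The difference between the target margin on $P$ and $q_P$ is then odd in $x_c$. By the form of the $p_j$ and the edges in items 1 and 3, it depends only on $P\cup\mathrm{pa}(P)$. For $\mathsf B_{t+1}$ this uses the fact that $\bar P$ does not involve $z_t$. The only childless vertex of $P$ is $c$, so Lemma 7 with $C=P$ supplies each monomial of the difference.

*Adding $\mathsf M_{t+1}$, $\mathsf U_t$ or $\mathsf U_{t+1}$ to $S_i$.* Let $P$ be an initial segment of the new chain, ending at $c$, and let $S=S_i\cup P$. No vertex of $P$ has a child in $S_i$. Let $D$ be the margin of $\tilde q_{i+1}$ on $S$, minus the current $q_S$. If $S\setminus c$ is matched, then $D$ is odd in $x_c$.

Call a vertex outside $S$ an *input* if it is a parent of $S$ in $\mathcal H_t$ or an argument of $D$. Every input is either $z_{t-1}$ or a readout of level $t+1$. We claim:

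(∗) For $v\in S$ with $v\ge c$, the margin of $D$ on $S_{\le v}$ involves no input later than $v$.

For $q_S$ this holds because its margin is $q_{S_{\le v}}$. For the targets, there is nothing to prove if $i=5$, or if $v$ is a readout of level $t$, since then no input is later than $v$. Otherwise all readouts of level $t$ are summed out. This makes $\tilde q_2$ constant. In $\tilde q_4=P_BQ_t^{s'}$, the factors $p_j$ with $w_j$ later than $v$ then sum to one, and the remaining factors involve no later input. This proves (∗).

For $I\subseteq S_i$, let $\bar I$ be the smallest union of initial segments of chains that contains $I$. For fixed values of the inputs, the functions
$$\chi_I\,q_{S_i\setminus\bar I},\qquad I\subseteq S_i,\tag{12}$$
form a basis for the functions of $x_{S_i}$. Indeed, expanding (1) writes (12) as $2^{-|S_i\setminus\bar I|}\chi_I$ plus multiples of other monomials $\chi_{I'}$. In each of these, the latest element of $I\triangle I'$ belongs to $I'$. The change of basis is thus triangular, with bounded entries and a fixed nonzero diagonal. The same holds with $(S_i)_{\le v}$ in place of $S_i$. Hence
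$$D=\sum_{I\subseteq S_i}D_I\,\chi_I\,q_{S_i\setminus\bar I},\tag{13}$$
where each $D_I$ is a function of $x_P$ and the inputs, and is odd in $x_c$.

Fix $I$, let $v=\max(I\cup\{c\})$, and sum (13) over the variables of $S$ later than $v$. A term indexed by $I'$ with $v'=\max I'>v$ vanishes. This is because summing over the variables later than $v'$ leaves $\chi_{I'}$ as the only factor involving $x_{v'}$. The other terms give the expansion of the margin of $D$ in the basis for $(S_i)_{\le v}$, with the same coefficients. By (∗) and uniqueness of this expansion, $D_I$ involves no input later than $v$.

Now take $C=P\cup\bar I$. It is connected, by the edges in items 2 and 4. Every input earlier than $v$ is a parent of $C$:

* The vertex $z_{t-1}$ is a parent of the first vertex of $P$.
* If an input readout $w_j$ of level $t+1$ precedes $v$, then $v$ lies in $\mathsf B_{t+1}$, $\mathsf A_t$ or $\mathsf B_t$. In the first case its child $w_{j+1}$ lies in $\bar I$. In the other cases the $j$th relay of the chain of $v$ lies in $\bar I$, or else $t=0$, $w_j=a$ and $v=y$.

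Every monomial of $D_I\chi_I$ contains $c$ and $I$, and so contains every childless vertex of $C$. Also $S\setminus C=S_i\setminus\bar I$. Lemma 7 therefore supplies each term of (13).

It remains to bound the changes. Suppose that the mechanisms before a step tend uniformly to the base mechanisms as $s\to0$. Then the difference to be corrected tends to zero, and so do its coefficients. Hence the mechanisms after the step also tend to the base mechanisms. There are boundedly many steps, and only three distinct cases, namely $t=0$, $t=1$ and $t\ge2$. So a single $s_*$ suffices. □

## 6 Main Results

The graph is assumed known throughout.

### 6.1 Below the Threshold

**Theorem 9** *Let $\rho<1$, $\Delta\ge1$ and $\gamma>0$. There are $\varepsilon,C>0$ such that the following holds for every $(1-\rho,\rho,\varepsilon)$-model on an ADMG of degree at most $\Delta$, and all $\delta,\beta\in(0,1/2)$. From*
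$$C\,(n/\delta)^{2+\gamma}\log(1/\beta)$$
*samples we obtain kernels $\hat q_S$ such that, with probability at least $1-\beta$,*
$$\sup_x|\log\hat q_S(x)-\log q_S(x)|\le\delta\quad\text{for all intrinsic }S.$$
*In particular, every nested log-linear parameter is estimated to within $\delta$. Each $\hat q_S$ is computed, in the form (3), with a number of arithmetic operations polynomial in $n$, $1/\delta$ and $\log(1/\beta)$.*

*Proof:* Take $\omega$ from Lemma 5 and $K$ from Lemma 4. Put $R=K^{1+8/\gamma}$ and $\varepsilon=c_0\omega/R$, decreasing $\varepsilon$ to $\alpha/2$ if necessary.

For a small constant $c$, let $k$ be the least positive integer with $K^k\tau=LK^{-8k/\gamma}\le c\delta/n^2$. Then $K^k=O((n/\delta)^{\gamma/4})$. Put $\eta=c\delta/(nK^k)$. The stated sample size suffices for Lemma 4, and on the event of that lemma $\mathcal E\le3c\delta$. This event does not depend on $S$.

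Run the updates of Section 4.3 down to $S$. Remove from $\hat\mu_v$ every monomial involving a variable that is not a predecessor of $v$ in $S\cup\mathrm{pa}(S)$. This cannot increase the error. Define $\hat q_S$ by (3). By Lemma 5,
$$|\log\hat q_S-\log q_S|\le2\mathcal E/(1-r)\le\delta$$
if $c$ is small enough. There are at most $n^2$ visits. Each uses $O(\log(1/\tau))$ products of polynomials with $K^{O(k)}$ terms. □

Apply the theorem with $\delta/n$ in place of $\delta$. By (2), we obtain every identified interventional probability to within a factor $e^{\pm\delta}$, for all treatment and outcome sets at once. We can sample from the estimated interventional distributions in polynomial time, one variable at a time, using (3).

### 6.2 Above the Threshold

**Theorem 10** *For every $\rho>1$ there is $\alpha>0$ with the following property. For every $0<\varepsilon\le\alpha/2$ there are $\delta,c>0$ and $k$ such that, for all large $n$, there is an ADMG on $n$ vertices, of degree at most 16, with vertices $a,y,z$ and two $(\alpha,\rho,\varepsilon)$-models $\mathcal M,\mathcal M'$ for which:*

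1. *The set $\{y\}$ is intrinsic, $\mathrm{pa}(y)=\{a,z\}$, and $p(x_y\mid\mathrm{do}(x_a))$ is identified.*
2. *The model $\mathcal M$ does not use the edge $z\to y$. It has $q_y=1/2$ and $\mathbb E[X_y\mid\mathrm{do}(x_a)]=0$.*
3. *The model $\mathcal M'$ has $q_y=(1+\delta x_ax_yx_z)/2$ and $\mathbb E[X_y\mid\mathrm{do}(x_a)]=\delta x_a/2$.*
4. *The two observed distributions are within $e^{-cn}$ in total variation.*
5. *In both models all nested log-linear parameters of order greater than $k$ vanish. Every hidden variable has two children and at most $k$ states.*

*Consequently, $e^{cn}/3$ samples are needed to estimate $\mathbb E[X_y\mid\mathrm{do}(X_a=1)]$ with error less than $\delta/4$ and success probability $2/3$.*

*Proof:* We use $\mathcal G_T$. By Lemma 6 we can choose numbers $s_0,\dots,s_T$, all as small as we wish, with
$$s_t=-\Phi_{t+1}(s_{t+1})\quad(0\le t<T),\qquad s_0>0,\qquad|s_{t+1}|\le|s_t|/2\quad(t\ge1).$$
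To do so, fix a small $s_1>0$, put $s_0=-\Phi_1(s_1)$, and apply the local inverse of $-\Phi_2$ repeatedly. Neither $s_0$ nor $s_1$ depends on $T$. Put $\delta=\theta s_0/2$, which we may assume is at most $\varepsilon/2$.

For $\mathcal M$, apply Lemma 8 to the pairs of levels $(0,1),(2,3),\dots,(T-1,T)$, with separate hidden variables for each pair. The observed law is
$$p=p(x_z)\prod_{t=0}^TQ_t^{s_t}.$$
The proof of Lemma 8 for $t=0$ has $S_1=\{y\}$, and leaves $q_y=\pi_0=1/2$.

For $\mathcal M'$, generate level 0 by adding $\delta x_ax_z$ to the base mechanism of $y$. Since $\Gamma_0=\theta x_ax_y/2$, this gives the kernel $Q_0^{s_0}$ and the stated $q_y$. Apply Lemma 8 to the pairs $(1,2),\dots,(T-2,T-1)$, and keep the base mechanisms on level $T$. The observed law is
$$p'=p(x_z)\,Q_T^0\prod_{t=0}^{T-1}Q_t^{s_t}.$$

The two laws differ only in the kernel of level $T$, on whose variables the other factors do not depend. By (9), their total variation distance is at most $|s_T|\le2^{1-T}|s_1|$. The levels have bounded size, so we may take $T$ proportional to $n$ and pad the graph with isolated vertices. This proves part 4.

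We showed in Section 5.2 that $\{y\}$ is intrinsic. The root $z$ has no spouses, so (2) gives $p(x_y\mid\mathrm{do}(x_a))=\sum_{x_z}p(x_z)q_y$. Since $X_z$ has mean $1/2$, parts 1–3 follow.

In either model, every $q_S$ factorizes over the root, the pairs of levels and the unpaired levels. Each factor involves boundedly many variables, so $\log q_S$ has bounded degree. We may merge the signs on each bidirected edge into one hidden variable. This proves part 5.

Finally, an estimator of the stated accuracy distinguishes $p$ from $p'$ with probability $2/3$. With $N$ samples this requires $Ne^{-cn}\ge1/3$. □

The same bound applies to model selection. In the graph without the edge $z\to y$, the kernel $q_y$ cannot depend on $x_z$. The law $p$ belongs to the model of that graph, whereas $p'$ violates the constraint by a fixed amount: its parameter $\lambda_{ayz}^{ayz}$ equals $\operatorname{artanh}\delta$. No score, penalty or test can tell these apart from fewer than exponentially many samples.

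The order of the exponent is optimal. In any $(\alpha,\rho,\varepsilon)$-model, $p(x)\ge(\alpha/4)^n$. A fixing operation divides a kernel by a ratio of two of its margins, so it at most triples the largest error in the logarithm (compare [8]). Substituting empirical frequencies therefore succeeds with $e^{O(n)}/\delta^2$ samples.

### 6.3 The Accuracy at Which the Threshold Appears

The constant $\delta$ in Theorem 10 is very small when $\varepsilon$ is small. This cannot be avoided.

**Theorem 11** *Given $\alpha$ and $\Delta$, there is $c>0$ such that the following holds for all small $\varepsilon$ and all $\rho$. For $(\alpha,\rho,\varepsilon)$-models on ADMGs of degree at most $\Delta$, some estimator using $C(\alpha,\Delta,\varepsilon)\log(n/\beta)$ samples satisfies, with probability at least $1-\beta$,*
$$\sup_x|\log\hat q_S-\log q_S|\le|S|\,\varepsilon^{c\log(1/\varepsilon)}\quad\text{for all intrinsic }S.$$

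*Proof:* Apply Lemmas 3 and 4 with $\omega=\sqrt\varepsilon$, $R=c_0/\sqrt\varepsilon$, $\eta=\tau$ and $k=\lfloor c_1\log(1/\varepsilon)\rfloor$, for a small constant $c_1$. Report the kernels of any model in the class whose means $\mu'_{v|V_{\le v}}$ are all within $2K^k\tau$ of the $\hat\mu_v$ in norm. On the event of Lemma 4, the true model is one such.

Run the exact updates (6) in the true and reported models, down to an intrinsic set $S$. Let $E$ be the largest value of $\sup|\mu_w-\mu'_w|$ over all $w$ and all times. During the deletion of $u$, Bayes' rule gives
$$\log\frac{1+\nu}{1-\nu}=\log\frac{1+\mu_u}{1-\mu_u}+\sum_{w\text{ visited}}\log\frac{1+x_w(a+b)}{1+x_w(a-b)},$$
where $\mu_w=a+x_ub$ before the visit. Each term differs between the two models by $O(E)$. In either model, the terms with $\mathrm{dist}(u,w)\ge k$ sum to $O((2/R)^k)$, by Lemma 3. Hence
$$\sup|\nu-\nu'|\le C_3\big((\Delta+1)^kE+(2/R)^k\big),\qquad C_3=C_3(\alpha).$$

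After the visit, $\mu_w-\mu'_w$ equals $[(a-a')+(b-b')\nu']+b(\nu-\nu')$. The bracket is an average of the old difference over $x_u$. So the visit increases $\sup|\mu_w-\mu'_w|$ by at most $\omega_{uw}\sup|\nu-\nu'|$. Summing over $u$,
$$E\le4K^k\tau+C_3\,\omega\big((\Delta+1)^kE+(2/R)^k\big).$$
For small $c_1$ and $\varepsilon$ we have $C_3\omega(\Delta+1)^k\le1/2$. Then $E=O((K/R)^k)=\varepsilon^{\Omega(\log(1/\varepsilon))}$, and (3) completes the proof. □

## 7 Discussion and Conclusions

Weak confounding, bounded degree and positivity make the high order nested log-linear parameters small. They do not ensure that the remaining parameters can be estimated to a prescribed accuracy from polynomially many samples, even when the model is exactly sparse. That depends on the directed part of the model, and the critical value is $\rho=1$. Additive mechanisms always lie below it. The gate of Section 5 lies above it, although its only interaction coefficient, $2\alpha$, tends to zero as $\rho$ decreases to one.

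The question of [1] thus has a negative answer in general, even with one treatment, one outcome, bounded degree and uniform positivity. Under weak confounding it has a positive answer below the threshold, with no restriction on districts. Theorem 11 shows that the use of sparse models proposed in [12] also remains sound above the threshold, provided that one does not ask for accuracy beyond every power of the confounding strength.

The threshold is a worst-case statement, and particular models with $\rho>1$ may be easy to estimate. We have treated only binary observed variables. We have not settled the case $\rho=1$, the best dependence on $n$ in Theorem 9, or the best dependence of $\delta$ on $\varepsilon$ in Theorem 10.
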